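# A Short Proof of the Loss Bound for Real-Valued Geometric Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldman and Scott showed that real-valued geometric patterns made of $k$ boxes in $\{1,\ldots,s\}^d$ can be learned on-line from multiple-instance examples with square loss at most $3(L+2dk\ln s-k+1)$, where $L$ is the loss of the best pattern. When $L$ is known to be zero, their bound is $4dk\ln s-2k+2$. The substance of their proof lies in Kivinen and Warmuth's analysis of the unnormalized exponentiated gradient algorithm. We prove both bounds from first principles, with the same constants. The simplification comes from one observation: the update is short enough that a certain Taylor coefficient never exceeds 1. The rest is a telescoping sum and a completed square.

We also shorten the virtual weights computation for boxes of known shapes. Finally, because our proof tolerates approximate predictions, it yields a polynomial-time learner for arbitrary boxes, a case that Goldman and Scott left open.

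**Keywords:** Exponentiated Gradient algorithm, relative loss bounds, virtual weights, geometric patterns, multiple-instance learning

## 1. Introduction

In multiple-instance learning (Dietterich et al., 1997), a label is attached to a whole bag of points. Goldman and Scott (2000) studied a version with labels in $[0,1]$, which can express, for example, how closely an image resembles a landmark. Their learner gives each axis-aligned box an attribute and runs the unnormalized exponentiated gradient algorithm (EGU) on these attributes. Their main result (their Theorem 2) bounds its loss by substituting into a theorem of Kivinen and Warmuth (1997). A separate calculation of several pages shows how to predict efficiently when the shapes of the boxes are known.

In this paper we give a complete proof that uses no result from on-line learning. As in the analysis of Winnow, we bound the total weight from above and from below. Once we have replaced the exponential by the right quadratic, the constants 3 and 2 follow by elementary algebra.

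Section 2 fixes the model, Section 3 shows the idea on a single attribute, and Section 4 compares it with earlier arguments. The entire proof of the main theorem is in Sections 5 and 6.1. Section 6.2 gives the efficient implementation. Sections 7 and 8 contain extensions on which the main proof does not depend.

## 2. The Real-Valued Multiple-Instance Model

Let $S=\{1,\ldots,s\}$ with $s\ge2$. A *box* is a product $b=\prod_{i=1}^d[\alpha_i,\beta_i]$ with $\alpha_i\le\beta_i$ in $S$, so there are at most $s^{2d}$ boxes. Fix an $\ell$-norm. The *membership* of a point $\mathbf p$ in $b$ is 0 if $\mathbf p\notin b$, and otherwise is

$$\mu_b(\mathbf p)=1-\frac{\|2\mathbf p-\boldsymbol\alpha-\boldsymbol\beta\|_\ell}{\|\boldsymbol\beta-\boldsymbol\alpha\|_\ell}\in[0,1].\tag{1}$$

The quotient is the distance to the center divided by the radius. We take it to be 0 for a one-point box.

In trial $t=1,\ldots,T$ the learner sees a bag $P_t$ of $m$ points of $S^d$ and predicts $\hat y_t\in[0,1]$. It then sees a label $y_t\in[0,1]$ and loses $(y_t-\hat y_t)^2$. The sequence $\mathcal S$ of trials is arbitrary. Under average aggregation, box $b$ has the attribute

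$$x_{t,b}=\frac1m\sum_{\mathbf p\in P_t}\mu_b(\mathbf p)\in[0,1].\tag{2}$$

A *pattern* is a set $C$ of at most $k$ boxes, where $k\ge1$. It gives the bag the value $\sum_{b\in C}x_{t,b}$ (Goldman and Scott's Equation (3)). For a weight vector $\mathbf u$ we write

$$\mathrm{Loss}(\mathbf u,\mathcal S)=\sum_{t=1}^T(y_t-\mathbf u\cdot\mathbf x_t)^2.$$

Thus the loss of a pattern is the loss of its indicator vector.

In statements about running time, $d$ is a constant, and we count arithmetic operations, comparisons, and evaluations of $\exp$ and $\ln$ on real numbers.

## 3. Motivating Example

Suppose there is one attribute, always equal to 1, whose weight is the current prediction $\hat y\in[0,1]$. On seeing the label $y$, EGU with learning rate $1/2$ multiplies this weight by $e^a$, where $a=y-\hat y$. Since $y\le1$, we have $\hat y\le1-a\le e^{-a}$. Hence the function $\xi\mapsto\hat ye^\xi$ is at most 1 everywhere between 0 and $a$.

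This function is its own second derivative, so the weight grows by at most $a\hat y+a^2/2$. We will see that convexity reduces any number of attributes to this case.

## 4. Related Analyses

The algorithm and bounds of Section 5 are due to Kivinen and Warmuth (1997), as is the convexity step in our proof. They measure progress by the unnormalized relative entropy. This leads to an inequality that mixes an exponential with the prediction, the label, the comparator's output and the tuning parameters, and they verify it by optimization and examination of derivatives. That verification is the step we remove. Amid and Warmuth (2020) revisit these bounds and carry them over to a reparameterized gradient descent.

Bounding the total weight from both sides goes back to Littlestone (1988) and Littlestone and Warmuth (1994). Our lower bound is the usual one, and amounts to the nonnegativity of relative entropy. Second-order expansion is also standard, in the "local norm" analyses presented by Shalev-Shwartz (2012) and Orabona (2019). The customary estimate $e^a\le1+a+a^2$, however, would double the noise-free bound here. Our contribution to the loss analysis is the observation of Section 3, which lets this simple style of argument reach the exact constants.

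Virtual weights were introduced by Maass and Warmuth (1998). Goldman and Scott adapted them to real-valued attributes by splitting boxes into quadrants, grouping the quadrants, and maintaining a representative and a correction factor for each group. Section 6.2 keeps their ideas of a grid and of geometric series, but needs no quadrants, representatives or correction factors. Goldman and Scott also suggested approximate simulation as a possible route to arbitrary boxes, and Section 8 takes that route. Chawla et al. (2001) approximated the weighted sums of Winnow and Weighted Majority using Markov chains. Our approximation is deterministic.

## 5. Exponentiated Gradient

EGU has a learning rate $\eta$ and starts from $\mathbf w_1=(1/N,\ldots,1/N)$. In trial $t$ it sets

$$\hat y_t=\min\{1,\mathbf w_t\cdot\mathbf x_t\},\qquad a_t=2\eta(y_t-\hat y_t),\qquad w_{t+1,i}=w_{t,i}\,e^{a_tx_{t,i}}.$$

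Goldman and Scott do not display the cap at 1. It belongs to the algorithm of Kivinen and Warmuth whose bound they invoke, and their model requires $\hat y_t\in[0,1]$. Unrolling the update gives

$$\ln w_{t,i}=-\ln N+\sum_{j<t}a_jx_{j,i}.\tag{3}$$

THEOREM 1. *(Kivinen and Warmuth, 1997) Suppose $\mathbf x_t\in[0,1]^N$ and $y_t\in[0,1]$ for all $t$. For $\mathbf u\in[0,\infty)^N$, let*

$$R=1+\sum_{i:\,u_i>0}u_i\bigl(\ln(Nu_i)-1\bigr).$$

*With $\eta=1/3$, the loss of EGU is at most $3(\mathrm{Loss}(\mathbf u,\mathcal S)+R)$. If $\mathrm{Loss}(\mathbf u,\mathcal S)=0$, then with $\eta=1/2$ it is at most $2R$.*

**Proof:** Let $W_t=\sum_iw_{t,i}$ and $v_t=\mathbf u\cdot\mathbf x_t$. We omit the index $t$ when working within one trial.

We first bound the total weight from above. By Taylor's theorem, $e^a-1=a+e^\xi a^2/2$ for some $\xi$ between 0 and $a$. Since $y,\hat y\le1$ and $0<2\eta\le1$, both 0 and $a$ are at most $1-\hat y$. Hence $\hat y\le1-\xi\le e^{-\xi}$, and

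$$W_{t+1}-W_t=\sum_iw_i(e^{ax_i}-1)\le(\mathbf w\cdot\mathbf x)(e^a-1)\le\hat y(e^a-1)\le a\hat y+\frac{a^2}2.\tag{4}$$

The first inequality is convexity of $x\mapsto e^{ax}$ on $[0,1]$. The second is an equality unless $\mathbf w\cdot\mathbf x>\hat y=1$, and in that case $a\le0$. The third is $\hat ye^\xi\le1$.

For the lower bound, the inequality $z\ge1+\ln z$ gives $w\ge u+u\ln(w/u)$ for all $w,u>0$. Applying this to each coordinate with $u_i>0$ and using (3), we get

$$W_{T+1}\ge1-R+\sum_ta_tv_t.$$

Since $W_1=1$, summing (4) and comparing the two bounds yields

$$\sum_t\Bigl(a_t(v_t-\hat y_t)-\frac{a_t^2}2\Bigr)\le R.\tag{5}$$

If $\eta=1/2$ and $v=y$, the summand equals $(y-\hat y)^2/2$, which proves the second claim. If $\eta=1/3$, then $y-\hat y=3a/2$, and the summand equals

$$a^2+a(v-y)=\frac{(y-\hat y)^2}3-(v-y)^2+\Bigl(\frac a2+v-y\Bigr)^2.$$

Dropping the last square proves the first claim. □

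## 6. The Algorithm

### 6.1. Reduction to EGU

Goldman and Scott's learner is EGU on the attributes (2), one for each box. We allow any nonempty family $\mathcal C$ of boxes. Their main theorem is the case in which $\mathcal C$ contains them all.

THEOREM 2. *(Goldman and Scott, 2000) Let $\mathbf u\in[0,1]^{\mathcal C}$ satisfy $\sum_bu_b\le k$. On every sequence $\mathcal S$, the learner with $\eta=1/3$ has loss at most*

$$3\bigl(\mathrm{Loss}(\mathbf u,\mathcal S)+2dk\ln s-k+1\bigr).$$

*If $\mathrm{Loss}(\mathbf u,\mathcal S)=0$, the learner with $\eta=1/2$ has loss at most $4dk\ln s-2k+2$.*

**Proof:** With $N=|\mathcal C|$ we have $Nu_b\le s^{2d}$. Also $2d\ln s>1$. So $R\le1+k(2d\ln s-1)$ in Theorem 1. □

Goldman and Scott's proof speaks of a vector with $k$ entries equal to $1/k$, whereas a pattern is represented by a vector whose nonzero entries equal 1. Theorem 2 covers both.

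### 6.2. Efficient Implementation with Virtual Weights

The *shape* of a box is its vector of side lengths $\mathbf h=\boldsymbol\beta-\boldsymbol\alpha$. Goldman and Scott implement the learner for the 1-norm and a known finite set $\mathcal B$ of shapes. In this setting the attributes are piecewise affine in the position of the box. By (3), so are the logarithms of the weights, and this is all we need.

THEOREM 3. *Let $\ell=1$, and let $\mathcal C$ consist of all boxes with shapes in $\mathcal B$. Then $\hat y_t$ can be computed exactly in $O(|\mathcal B|(mt)^{d+1})$ operations.*

**Proof:** We store only the bags and the numbers $a_j$, and treat each shape $\mathbf h$ separately. Index the boxes of this shape by their lowest corner $\boldsymbol\alpha$. For each point $\mathbf p$ of $P_1,\ldots,P_t$, cut the range $\{1,\ldots,s-h_i\}$ of $\alpha_i$ wherever one of the conditions

$$\alpha_i\ge p_i-h_i,\qquad\alpha_i\ge p_i-h_i/2,\qquad\alpha_i>p_i$$

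changes truth value. This gives at most $(3mt+1)^d$ cells $I_1\times\cdots\times I_d$.

Within a cell, all boxes contain the same observed points, and each absolute value in (1) can be removed with a fixed sign. So each $\mu_b(\mathbf p)$ is affine in $\boldsymbol\alpha$ there. By (2) and (3),

$$x_{t,b}=\lambda_0+\sum_{i=1}^d\lambda_i\alpha_i,\qquad\ln w_{t,b}=\gamma_0+\sum_{i=1}^d\gamma_i\alpha_i,$$

with coefficients computable in $O(mt)$ operations. The contribution of the cell to $\mathbf w_t\cdot\mathbf x_t$ is therefore

$$e^{\gamma_0}\Bigl(\lambda_0\prod_{j=1}^dG_j+\sum_{i=1}^d\lambda_iH_i\prod_{j\ne i}G_j\Bigr),\qquad G_i=\sum_{n\in I_i}e^{\gamma_in},\quad H_i=\sum_{n\in I_i}ne^{\gamma_in}.$$

These sums take $O(1)$ operations. Indeed, for $I_i=\{A,\ldots,B\}$ and $q=e^{\gamma_i}\ne1$,

$$G_i=\frac{q^{B+1}-q^A}{q-1},\qquad H_i=\frac{Bq^{B+1}-(A-1)q^A-G_i}{q-1}.$$

For $q=1$ we have $G_i=B-A+1$ and $H_i=(A+B)G_i/2$. □

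## 7. Other Aggregation Operators

Theorem 1 applies equally to the attributes $x_{t,b}=\max_{\mathbf p\in P_t}\mu_b(\mathbf p)$. Goldman and Scott use these for maximum aggregation and, with complemented labels and predictions, for minimum aggregation.

Their comparison vectors have $K$ entries equal to $1/K$, so $R=\ln(N/K)\le2d\ln s-\ln K$. This recovers their Theorems 3 and 4 for those vectors, with one exception. The noise-free bound printed in their Theorem 3 lacks the factor 2 that this substitution produces, and we claim that bound only with the factor 2.

## 8. Other Results and Future Directions

Goldman and Scott ask for an efficient learner when the boxes are arbitrary. A small error in $\mathbf w_t\cdot\mathbf x_t$ affects only one step of (4), so we can answer this without any closed form.

THEOREM 4. *Let $\mathcal C$ be the family of all boxes, with any fixed $\ell$-norm. There is a deterministic learner that meets the bounds of Theorem 2, with the same learning rates, and uses $\mathrm{poly}(m,t,\log s)$ operations in trial $t$.*

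**Proof:** The learner computes an estimate $\sigma_t\ge0$ within $\epsilon_t=1/(16t^2)$ of $\mathbf w_t\cdot\mathbf x_t$. It uses $\hat y_t=\min\{1,\sigma_t\}$ both as its prediction and in the update.

*The loss.* Since $|e^a-1|<2$, replacing $\mathbf w\cdot\mathbf x$ by $\sigma$ in (4) adds at most $2\epsilon_t$ to the right side. Thus (5) holds with $R+1/4$ in place of $R$. The number of boxes is $N=(s(s+1)/2)^d$, so $3\le N\le\frac34s^{2d}$. As $\ln(4/3)>1/4$,

$$R+\tfrac14\le\tfrac54+k(\ln N-1)\le1+k(2d\ln s-1),$$

and both bounds follow as before.

We also have $\hat y+a\in[0,1]$, so $a\hat y+a^2/2=((\hat y+a)^2-\hat y^2)/2\le1/2$. Hence $W_t\le t$ whenever the earlier estimates have the required accuracy.

*The groups.* Put $\delta=1/(32t^4)$ and $\rho=1+\delta/3$, and let

$$\Gamma=\{0\}\cup\{\pm\rho^j:0\le j\le\lceil\log_\rho2s\rceil\}.$$

For each axis $i$ and each point $\mathbf p$ of $P_1,\ldots,P_t$, compare $\alpha_i$ and $\beta_i$ with $p_i$. Also compare $\beta_i-\alpha_i$ and $2p_i-\alpha_i-\beta_i$ with each element of $\Gamma$. Put two boxes in the same group if all the outcomes ($<$, $=$ or $>$) agree.

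A group is specified by confining each of $\alpha_i$, $\beta_i$, $\beta_i-\alpha_i$ and $\alpha_i+\beta_i$ to one of $O(mt|\Gamma|)$ integer intervals, whose endpoints can be found by binary search. Since $|\Gamma|=O(t^4\log s)$, we can list all groups in polynomial time.

The constraints on different axes are independent. On axis $i$, the admissible $\beta_i$ run from a maximum of three affine functions of $\alpha_i$ to a minimum of three such functions, all with integer coefficients. Their number is thus piecewise affine in $\alpha_i$, with $O(1)$ pieces. Summing arithmetic series gives the size of the group, and inspecting the ends of the pieces gives a member if there is one.

*The estimate.* Boxes $b$ and $b'$ in one group contain the same observed points. For such a point, corresponding coordinates of the vectors in (1) are either both zero or within a factor $\rho$ in absolute value. The two quotients in (1) therefore lie in $[0,1]$ and are within a factor $\rho^2$ of each other. It follows that

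$$|x_{j,b}-x_{j,b'}|\le\rho^2-1\le\delta\qquad\text{for all }j\le t.$$

By (3) and $|a_j|\le1$,

$$|w_{t,b'}x_{t,b'}-w_{t,b}x_{t,b}|\le\bigl(e^{(t-1)\delta}-1+\delta\bigr)w_{t,b}\le2t\delta\,w_{t,b}.$$

For each nonempty group, evaluate $w_{t,b'}x_{t,b'}$ at one member by (2) and (3), and multiply by the size of the group. Let $\sigma_t$ be the sum of these products. Its error is at most $2t\delta W_t\le2t^2\delta=\epsilon_t$. □

The same proof works for the attributes of Section 7, since a maximum of memberships also varies by at most $\delta$ within a group. The polynomial in Theorem 4 has high degree, and we have not tried to reduce it. A practical method for arbitrary boxes remains to be found.

## References

Amid, E. and M. K. Warmuth: 2020, 'Winnowing with gradient descent'. In: *Proc. 33rd Conference on Learning Theory*, PMLR **125**, pp. 163–182.

Chawla, D., L. Li, and S. Scott: 2001, 'Efficiently approximating weighted sums with exponentially many terms'. In: *Proc. 14th Annual Conference on Computational Learning Theory*.

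Dietterich, T. G., R. H. Lathrop, and T. Lozano-Pérez: 1997, 'Solving the multiple instance problem with axis-parallel rectangles'. *Artificial Intelligence* **89**(1–2), 31–71.

Goldman, S. A. and S. D. Scott: 2000, 'Multiple-instance learning of real-valued geometric patterns'. Technical Report UNL-CSE-99-006, University of Nebraska.

Kivinen, J. and M. K. Warmuth: 1997, 'Exponentiated gradient versus gradient descent for linear predictors'. *Information and Computation* **132**(1), 1–63.

Littlestone, N.: 1988, 'Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm'. *Machine Learning* **2**, 285–318.

Littlestone, N. and M. K. Warmuth: 1994, 'The weighted majority algorithm'. *Information and Computation* **108**(2), 212–261.

Maass, W. and M. K. Warmuth: 1998, 'Efficient learning with virtual threshold gates'. *Information and Computation* **141**(1), 66–83.

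Orabona, F.: 2019, 'Online learning: A modern introduction using convex optimization'. arXiv:1912.13213.

Shalev-Shwartz, S.: 2012, 'Online learning and online convex optimization'. *Foundations and Trends in Machine Learning* **4**(2), 107–194.
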